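# Complexity and Compilation of Finite Sets of Constructs in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of a new construct of answer set programming, such as the aggregates of Gelfond and Zhang, is usually established by reductions designed for that construct. This paper proves two classifications in the style of Schaefer's theorem, for propositional programs built from a fixed finite set of constructs. For every finite set of rule schemata, with facts and unit constraints available, coherence testing is in P, NP-complete, or co-NP-hard. The last case is $\Sigma^P_2$-complete when bodies consist of literals and of Gelfond–Zhang or Faber–Pfeifer–Leone aggregates over disjoint sets of atoms. For every extension of definite Horn programs by finitely many arbitrary constructs, coherence testing is trivial, or complete for P, NP, co-NP or $\Sigma^P_2$, or else hard for Unique SAT and in $\Theta^P_2$. All cases are told apart by explicit conditions on the constructs. Finally, the extensions that simulate default negation form exactly two languages up to faithful modular compilation.

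## 1 Introduction

In answer set programming (ASP), a problem is encoded by logic rules whose stable models are its solutions. The language has grown by adding constructs, such as disjunction, choice and aggregates:

$$p\vee q\leftarrow r,\qquad \{p\}\leftarrow q,\qquad p\leftarrow \mathrm{ODD}[q,r,s].$$

The same syntax may have several readings. Aggregates are interpreted either by the F-stable semantics (Faber et al. 2011; Ferraris 2011) or by the G-stable semantics (Gelfond and Zhang 2014), among others.

Alviano and Leone (2015) showed how hard it is to foresee the cost of such a decision. Replacing F by G lowers coherence testing from $\Sigma^P_2$ to NP for disjunction-free programs. Yet under G an aggregate that is always true suffices to make positive disjunctive programs $\Sigma^P_2$-hard. This raises a general question: *which properties of a construct determine its complexity, and what it can be compiled into?*

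For classical logic the answer is Schaefer's (1978) theorem. Stable models are not obtained by intersecting the solutions of single rules, and Truszczyński (2011) observed that it is therefore unclear whether semantic properties of single rules can yield a useful classification. The present paper shows that they can, in two settings.

The first setting allows any finite set of rule schemata, together with facts and unit constraints. Theorem 1 lists the polynomial cases and proves all others NP-complete or co-NP-hard. It contains Schaefer's dichotomy with constants as a special case. For the usual schemata with G- and F-aggregates it sharpens to a trichotomy of P, NP and $\Sigma^P_2$ (Theorem 2).

The second setting takes definite Horn programs as the base, as Alviano and Leone do, and adds finitely many arbitrary constructs. Theorem 3 classifies coherence testing, and with it brave and cautious reasoning. Besides the familiar classes it reveals languages that are as hard as Unique SAT. Unless the polynomial hierarchy collapses, they are neither in NP, nor in co-NP, nor $\Sigma^P_2$-hard.

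Concerning compilation, Theorem 4 identifies the extensions of Horn programs that simulate default negation. Each of them either is equivalent to normal programs or simulates every construct.

Programs are propositional throughout, and the set of constructs is finite. Hardness results carry over to larger languages. Upper bounds are not claimed for families of aggregates of unbounded arity.

## 2 Background

**Constructs and programs.** A *construct* $R$ consists of a finite set $At(R)$ of atoms, a nonempty set $Mod(R)$ of subsets of $At(R)$, called *models*, and for each model $I$ a family $U_R(I)$ of subsets of $I$, called *unfounded sets*, with $\emptyset\in U_R(I)$.

An *instance* of $R$ is given by a substitution $\sigma$ of atoms for atoms, not necessarily injective. A set $I$ is a model of the instance if $\sigma^{-1}(I)\in Mod(R)$, and $X\subseteq I$ is unfounded at $I$ if $\sigma^{-1}(X)\in U_R(\sigma^{-1}(I))$. A *program* is a finite set of instances. Its models and unfounded sets are those common to all its instances. A model is *stable* if its only unfounded set is $\emptyset$. A program is *coherent* if it has a stable model.

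Both F- and G-stable models are obtained by calling $X$ unfounded at $I$ when $I\setminus X$ satisfies the reduct with respect to $I$. More generally, every satisfiable formula of the logic of here-and-there is a construct, with $X$ unfounded at $I$ when $(I\setminus X,I)$ satisfies it. The simplest constructs are the following. The first three are called *unit constructs*.

| Construct | Models | Nonempty unfounded sets |
|---|---|---|
| fact $p$ | $\{p\}$ | none |
| $\leftarrow p$ | $\emptyset$ | none |
| $\leftarrow{\sim}p$ ("$p$ is *required*") | $\{p\}$ | $\{p\}$ |
| choice on $p$ | $\emptyset,\{p\}$ | none |

**Rule schemata.** A *body* is any construct $B$. It *holds* in $I$ if $I\cap At(B)$ is a model of $B$. It *survives* $X\subseteq I$ if moreover $X\cap At(B)$ is unfounded at that model. A *rule schema* has one of two forms, with distinct head atoms outside $At(B)$. Instances may still identify any atoms.

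- For $p_1\vee\dots\vee p_m\leftarrow B$ with $m\ge0$, a set $I$ is a model unless $B$ holds in $I$ and $I$ misses the head. A set $X\subseteq I$ is unfounded unless $B$ survives $X$ and $I\setminus X$ misses the head.
- For $\{p\}\leftarrow B$, every $I$ is a model. A set $X\subseteq I$ is unfounded unless $B$ survives $X$ and $p\in X$.

As bodies, the literals $p,{\sim}p,{\sim}{\sim}p$ are the three unit constructs. An aggregate $A$ is a Boolean function, and its models are the sets that make it true. Under G it survives only sets disjoint from its domain. Under F it survives $X$ when $A(I\setminus X)$ is also true. A schema is *standard* if its body is a conjunction of literals, G-aggregates and F-aggregates over pairwise disjoint sets of atoms.

**Example 1.** Let $r_0$ be $h\leftarrow A$, where $A$ has domain $\{p\}$ and is always true. Its models are $\{h\}$ and $\{h,p\}$. The nonempty unfounded sets at $\{h,p\}$ are $\{p\}$ and $\{h,p\}$ under G, but only $\{p\}$ under F. ■

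**Simulation.** Let $\Pi$ be a program over $At(R)$ and further *hidden* atoms. A model of $\Pi$ is *settled* if it has no nonempty unfounded set of hidden atoms. Then $\Pi$ *simulates* $R$ if deleting hidden atoms maps the settled models bijectively onto $Mod(R)$, and maps the unfounded sets of each settled model onto those of its image. A language simulates $R$ if one of its programs does.

Suppose that an instance of $R$ in some program is replaced by a copy of $\Pi$ with fresh hidden atoms. The new models that are settled on the copy correspond one-to-one to the old models. Their unfounded sets map onto the old ones, and only $\emptyset$ maps to $\emptyset$. All other new models have a nonempty unfounded set of hidden atoms. Hence stable models are preserved one-to-one, and simulations compose. A simulation is thus a linear, faithful and modular translation in the sense of Janhunen (2006).

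**Computational problems.** Let $\Gamma$ be a finite set of constructs.

- $\mathrm{Unit}(\Gamma)$ is coherence testing for programs over $\Gamma$ and the unit constructs.
- $\mathrm{Horn}(\Gamma)$ is coherence testing for programs over $\Gamma$ and definite Horn rules, including facts.

US is the class of problems reducible to Unique SAT, which asks whether a 3-CNF has exactly one solution. The class $\Theta^P_2$ is polynomial time with logarithmically many NP queries.

The *Schaefer operations* on sets are $\cap$, $\cup$, ternary majority and ternary symmetric difference. Schaefer's theorem is used in the following form. If finitely many Boolean relations are all closed under the same Schaefer operation, satisfiability of their conjunctions with constants is in P. Otherwise it is NP-complete, and conjunction, constants and existential quantification define every Boolean relation.

## 3 Complexity

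In the conditions below, $I,K,K_1,\dots,K_m$ range over the models of a construct and $X$ over $U(I)$. A condition holds for $\Gamma$ if it holds for every construct in $\Gamma$.

| Name | Condition |
|---|---|
| Pos | $I\setminus X$ is a model |
| Un | $U(I)$ is closed under $\cup$ |
| $\mathrm L_m$ | $I\setminus(K_1\cap\dots\cap K_m)\in U(I)$ |
| Per | if $X\subseteq K$ then $X\in U(K)$ |
| A1 | $X\cap K\in U(K)$ |
| A2 | $X\setminus K\in U(I)$ |
| A3 | $I\setminus(X\setminus K)$ is a model |

A superscript $\uparrow$ restricts a condition to $I\subseteq K$, and $\downarrow$ restricts it to $K\subseteq I$. Condition $\mathrm L_\infty$ means $\mathrm L_m$ for all $m$; it suffices to test $m=|Mod(R)|$. Finally, $\Gamma$ is *checkable* if there is one operation among $\cup,\cap,\triangle$ under which all families $U_R(I)$, $R\in\Gamma$, are closed.

### 3.1 Complexity of Rule Schemata

**Theorem 1.** *Let $\Gamma$ be a finite set of constructs that consists of rule schemata, or that contains $p\leftarrow q$. If $\Gamma$ is not checkable, $\mathrm{Unit}(\Gamma)$ is co-NP-hard. If $\Gamma$ is checkable, $\mathrm{Unit}(\Gamma)$ is in P in the following cases and NP-complete otherwise:*

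- *(i) $\mathrm L_1$ holds.*
- *(ii) Models are closed under $\cap$, and $\mathrm{Per}^\uparrow$ holds.*
- *(iii) Models are closed under majority or under ternary symmetric difference, Per holds, and one of A1, A2, A3 holds.*
- *(iv) Models are closed under $\cup$, $\mathrm{Per}^\downarrow$ holds, and $\mathrm{A1}^\downarrow$ or $\mathrm{A2}^\downarrow$ holds.*

*In (iii) and (iv) the same alternatives must apply to all of $\Gamma$.*

**Theorem 2.** *If $\Gamma$ is a finite set of standard rule schemata and is not checkable, then $\mathrm{Unit}(\Gamma)$ is $\Sigma^P_2$-complete.*

**Example 2.** Let $\Gamma$ consist of choice and of schemata with empty heads. It is checkable, Per and A1 hold, and $\mathrm L_1$ fails. Theorem 1 is then Schaefer's dichotomy with constants.

Now let $\Gamma=\{p\leftarrow q;\ \{p\}\leftarrow q;\ r_0\}$, which satisfies Un. Under F it falls in case (iv), by $\mathrm{A1}^\downarrow$. Under G, $r_0$ violates $\mathrm{A1}^\downarrow$, the choice rule violates $\mathrm{A2}^\downarrow$ and $\mathrm L_1$, and $p\leftarrow q$ violates $\mathrm{Per}^\uparrow$. So the G reading of a tautology moves this language from P to NP-complete. ■

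Hardness is obtained by extracting a fixed construct from each violated condition. For a model $I$ of $R$, let $R^I$ be the construct on the atoms $I$ whose only model is $I$, with unfounded sets $U_R(I)$. Let $Add(x,y,w)$ have the only model $\{x,y,w\}$, with unfounded sets $\emptyset,\{x,w\},\{y,w\}$. Their indicator vectors are the 0/1 solutions of $x+y=w$.

**Lemma 1.** *Suppose that a language has facts, simulates $\leftarrow{\sim}p$, and for each of $\cup,\cap,\triangle$ simulates some $R^I$ whose unfounded sets are not closed under that operation. Then it simulates $Add$, and coherence testing for it is co-NP-hard.*

**Lemma 2.** *If $\mathrm L_1$ fails, then $\Gamma$ with the unit constructs simulates choice.*

Choice atoms belong to no unfounded set, so programs that share only such atoms compose classically. Let $\Delta$ be the set of all Boolean relations $\{I\cap V\mid I\text{ is a stable model of }\Pi\}$, where $\Pi$ is a program over $\Gamma$, unit constructs and choice, with a choice on every atom of $V$. Let $E(a,c)$ have the models $\{c\}$ and $\{a,c\}$, with $\{a,c\}$ as the only nonempty unfounded set.

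**Lemma 3.** *(a) If $\Delta$ is closed under $\cap$, then (ii) holds. (b) If $\Delta$ is closed under majority or ternary symmetric difference, then (iii) holds. (c) If $\Delta$ is closed under $\cup$, then models are closed under $\cup$, $\mathrm{Per}^\downarrow$ holds, and either (iv) holds or $\Gamma$ with the unit constructs simulates $E$.*

**Lemma 4.** *If $\mathrm L_1$ fails and $\Delta$ is closed under no Schaefer operation, then $\mathrm{Unit}(\Gamma)$ is NP-hard. If moreover Per fails and $\Gamma$ is not checkable, it is $\Sigma^P_2$-hard.*

### 3.2 Complexity of Extensions of Horn Programs

Integrity constraints are no longer given, so it matters whether $\Gamma$ can simulate them. A *descent* of $R$ is a chain $At(R)=I_0\supsetneq\dots\supsetneq I_k$, $k\ge0$, such that $I_j$ is a model and $I_j\setminus I_{j+1}\in U(I_j)$ for each $j<k$. Its last set is called *reachable*. Two more conditions are needed.

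- **Tot:** every reachable set is a model.
- **Des:** if a reachable set $J$ contains a model $K$, then $J$ is a model and $X\cap K\in U(K)$ for all $X\in U(J)$.

**Theorem 3.** *For every finite set $\Gamma$ of constructs, the complexity of $\mathrm{Horn}(\Gamma)$ is given by the first line below whose condition holds.*

| Line | Condition | Complexity |
|---|---|---|
| 1 | Tot | every program is coherent |
| 2 | Pos | P-complete if models are closed under $\cap$; otherwise NP-complete |
| 3 | Des | P-complete if $U(I)$ is closed under $\cup$ for all reachable models $I$; otherwise co-NP-complete |
| 4 | $\mathrm L_\infty$ | P-complete if Un holds; otherwise co-NP-complete |
| 5 | $\mathrm L_1$ | US-hard and in $\Theta^P_2$ |
| 6 | none of the above | NP-complete if Un holds; otherwise $\Sigma^P_2$-complete |

The theorem rests on the previous lemmas and on two more.

**Lemma 5.** *Consider $\Gamma$ with definite Horn rules. (a) If some $At(R)$ is not a model of $R$, then $\leftarrow p$ is simulated. (b) If every $At(R)$ is a model and Tot fails, then $\leftarrow{\sim}p$ is simulated. (c) If Tot, Pos and Des all fail, both are simulated.*

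**Lemma 6.** *If $\mathrm L_1$ holds and $\mathrm L_\infty$ fails, then $\mathrm{Horn}(\Gamma\cup\{\leftarrow p\})$ is US-hard.*

**Example 3.** Under G, the rule $r_0$ has the descent $\{h,p\}\supsetneq\emptyset$ and falls in the polynomial case of line 4. Adding $p\vee q$ destroys $\mathrm L_1$ and Un, which gives $\Sigma^P_2$-completeness. Under F both languages are in line 1. This accounts for the two increases in the cost of coherence testing found by Alviano and Leone. ■

**Example 4.** Let $R$ be the single construct $\{a\vee b\vee c;\ \leftarrow\mathrm{COUNT}[a,b,c]\ne2\}$. It falls in line 5. Given a program, let $S$ be the set of atoms in its instances of $R$. Count the pairs $(I,X)$ such that $I$ is a model, $I$ is the closure of $I\cap S$ under the Horn rules, and $X\in U(I)$.

If there is exactly one pair, its model is stable. Conversely, by $\mathrm L_1$ a stable model is contained in all models. The count constraint makes all models agree with it on $S$, so there is exactly one pair. Hence $\mathrm{Horn}(\{R\})$ is US-complete. ■

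Line 5 differs from the other cases unless the polynomial hierarchy collapses. Indeed, Unique SAT is co-NP-hard (Blass and Gurevich 1982). Its membership in co-NP would give $\mathrm{NP}\subseteq\text{co-NP/poly}$ by the reduction of Valiant and Vazirani (1986), and hence a collapse (Yap 1983). A $\Sigma^P_2$-hard problem in $\Theta^P_2$ also gives a collapse.

**Corollary 1.** *For programs over a finite $\Gamma$ and definite Horn rules, brave reasoning is logspace equivalent to $\mathrm{Horn}(\Gamma\cup\{\leftarrow{\sim}p\})$, and cautious reasoning to the complement of $\mathrm{Horn}(\Gamma\cup\{\leftarrow p\})$. Both are therefore classified by Theorem 3.*

## 4 Compilation

Alviano and Leone found that disjunction and a tautological G-aggregate simulate negation. The next theorem describes all constructs with this effect, and shows that no language of the form considered lies strictly between normal programs and the full language.

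**Theorem 4.** *Let $\Gamma$ be finite. Then $\Gamma$ with definite Horn rules simulates $p\leftarrow{\sim}q$ if and only if it falls in line 6 of Theorem 3. In that case it simulates exactly the constructs satisfying Un if $\Gamma$ satisfies Un, and all constructs otherwise.*

In particular, a construct compiles into normal programs exactly when its unfounded sets are closed under union. Every standard schema with at most one head atom and only G-aggregates has this property, whatever Boolean functions its aggregates compute. The simulating program has constant size for a fixed construct, but may be exponential in its arity.

## 5 Related Work

The complexity of disjunction and negation is due to Eiter and Gottlob (1995). Aggregates were analyzed by Faber et al. (2011) under F and by Alviano and Leone (2015) under G. Alviano and Faber (2013) identified convexity as the boundary of NP under F.

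The closest classification is the trichotomy of Truszczyński (2011). It covers aggregate-free classes defined by the numbers of head atoms, positive body atoms and negative body atoms. Theorems 1 and 2 admit arbitrary aggregates, but assume that the unit constructs are present. Classifications in Schaefer's framework are also known for minimal inference (Durand et al. 2012) and default logic (Chapdelaine et al. 2007).

Constructs are a notation for sets of SE-models (Turner 2003), phrased with unfounded sets in the manner of Faber (2005). Condition Un is the closure property used by Eiter et al. (2013) for recasting programs as normal ones. Simulation is close to the visible strong equivalence of Janhunen and Niemelä (2012).

Three proof ideas are borrowed. The hardness in Lemma 1 is a form of the result of Creignou and Hébrard (1997) on nontrivial solutions. The upper bound in line 5 follows the counting argument of Eiter and Gottlob (1993) for the closed world assumption. Lemma 6 adapts long codes and bounded lists of partial solutions from promise constraint satisfaction (Austrin et al. 2017; Barto and Kozik 2022).

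## 6 Conclusion

In the two settings studied here, the complexity of a finite language can be read off the models and unfounded sets of its constructs. Over Horn programs, the same conditions determine whether the language simulates negation and whether it compiles into normal programs.

Three points remain open. Theorem 1 does not cover sets that lack $p\leftarrow q$ and contain constructs other than rule schemata; this hypothesis is used only in the last step of its proof. Its co-NP-hard case is not resolved into complete problems for all nonstandard schemata. Finally, line 5 of Theorem 3 gives an interval, whose lower end is attained by Example 4.

## Appendix A Proofs of Section 3

Three observations are used throughout.

*Lifting.* Preimages commute with Boolean operations and preserve inclusions. They also send descents to descents, after deleting repetitions. So each condition of Section 3 passes from constructs to programs. The unit constructs satisfy all conditions and closure properties that occur in Theorem 1. Definite Horn rules satisfy Tot, Pos, Des, Un and $\mathrm L_\infty$. The unfounded sets of $p\leftarrow q,r$ at $\{p,q,r\}$ are closed under neither $\cap$ nor $\triangle$.

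*Minors.* Let some models and unfounded sets witness the failure of a condition. The corresponding *minor* is the instance that substitutes one atom for each pattern of membership in the witnesses. Atoms in all the models and in none of the unfounded sets become a fact $t$. Atoms in none of the models become an atom $f$ with $\leftarrow f$. Both are omitted from the notation. The atom of an empty pattern is unconstrained. The witnesses are preimages of the corresponding sets of pattern atoms, so the failure persists in the minor. Minors with the same patterns can be conjoined to make several conditions fail at once.

*Restriction.* A family $\mathcal C$ that is closed under $\cap$ and contains the full set is the set of models of a definite Horn program. Adding this program keeps exactly the models $I\in\mathcal C$ and the unfounded sets $X$ with $I\setminus X\in\mathcal C$.

**Proof of Lemma 1.** Each of the three failures has witnesses $X,Y$. Substitute required atoms $x,y,w$ for $X\setminus Y$, $Y\setminus X$, $X\cap Y$. Let $T(x,y,w)$ be the conjunction of the three minors and of their copies with $x,y$ exchanged. In $T$, the sets $\{x,w\},\{y,w\}$ are unfounded, and $\{x,y,w\},\{w\},\{x,y\}$ are not.

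If $\{x\}$ is not unfounded, neither is $\{y\}$, and $T$ is $Add$. Otherwise the unfounded sets of $T(w,t,x)$ are $\emptyset,\{w\},\{w,x\}$. Adding $T(w,t,x)$ and $T(w,t,y)$ to $T$ then gives $Add$.

Let $\psi$ be an instance of positive 1-in-3-SAT. Take an atom $s$. For each variable $v$ add $Add(v,\bar v,s)$. For each constraint on $u,v,z$ add $Add(u,v,w)$ and $Add(w,z,s)$, with $w$ fresh. This program $\Pi_\psi$ has one model. Its only unfounded set without $s$ is empty, and those with $s$ correspond to the solutions of $\psi$. So $\Pi_\psi$ is coherent if and only if $\psi$ is unsatisfiable. ∎

**Proof of Lemma 2.** Let $I\setminus K\notin U(I)$. Substitute $a$ for $I\setminus K$ and $b$ for $K\setminus I$, and conjoin the minor with its copy with $a,b$ exchanged. The result is symmetric, and $\{a\}$ and $\{b\}$ are stable.

- If $\emptyset$ is a model, replacing $b$ by $f$ gives choice on $a$.
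- If $\{a,b\}$ is a model at which $\{a\}$ is not unfounded, replacing $b$ by $t$ gives choice on $a$.
- Otherwise hide $b$. By symmetry, $\{a,b\}$ is not a settled model. The settled models are therefore $\{a\}$ and $\{b\}$, and choice on $a$ is simulated. ∎

**Proof of Lemma 3.** Each $Mod(R)$ is in $\Delta$, as is seen by putting a choice on every atom.

Given witnesses $I,K$ and $X\in U(I)$, substitute

$$a\text{ for }X\setminus K,\qquad c\text{ for }X\cap K,\qquad d\text{ for }I\setminus(X\cup K),\qquad e\text{ for }K\setminus I,$$

omitting patterns that the premise of the condition makes empty. Require $c$, and put choices on the set $V$ of those atoms among $d,e$ that are present. The images of $I$ and $K$ keep their names. Call the program *critical* if:

1. $K$ is stable;
2. $I$ has a nonempty unfounded set, and every such set contains $c$;
3. no other model agrees with $I$ on $V$.

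Take three copies of a critical program that share only $c$, and let $i=I\cap V$ and $k=K\cap V$. Suppose each copy is in state $I$ or $K$, and at least one is in state $K$. An unfounded set omits $c$ by (1), and is then empty by (2). If instead all copies have the value $i$ on $V$, they are all in state $I$ by (3), and their nonempty unfounded sets combine into one. So $\Delta$ has a relation that contains all of $\{i,k\}^3$ except $(i,i,i)$.

The missing tuple is the majority of $(k,i,i),(i,k,i),(i,i,k)$, and the symmetric difference of $(k,i,i),(i,k,i),(k,k,i)$. It is also the intersection of $(k,i,i)$ and $(i,k,i)$ if $i\subseteq k$, and their union if $k\subseteq i$.

A failure of Per gives a critical program without $a$. For $\mathrm{Per}^\uparrow$ it has $i\subseteq k$, and for $\mathrm{Per}^\downarrow$ it has $k\subseteq i$. If A1, A2 and A3 all fail, the conjunction of the three minors is critical, since the three failures give (1), (2) and (3) respectively. This proves (a), (b) and the first two claims of (c).

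For the rest of (c), let $\mathrm{A1}^\downarrow$ and $\mathrm{A2}^\downarrow$ both fail. Conjoin their minors and require $c$. The result has models $K=\{c\}$ and $I=\{a,c,d\}$, with $\{c\}\notin U(K)$, $\{a\}\notin U(I)$ and $\{a,c\}\in U(I)$. The set $\{c,d\}$ is a model, since otherwise a choice on $d$ would give a critical program with $k\subseteq i$. By $\mathrm{Per}^\downarrow$, the set $\{c\}$ is unfounded at neither $\{c,d\}$ nor $I$. Replacing $d$ by $t$ gives $E$. ∎

**Proof of Lemma 4.** Choice is available by Lemma 2. If programs share only choice atoms, a model of their union is stable exactly when it is stable in each of them. So conjunctions of relations in $\Delta$ are expressed by unions of programs. Constants are expressed by unit constructs, and existential quantification by removing an atom from $V$. Some finite subset of $\Delta$ is closed under no Schaefer operation. Schaefer's theorem gives NP-hardness, and shows that disequality is in $\Delta$.

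For the second claim, the unit constructs simulate every $R^I$, so Lemma 1 applies. Deciding $\exists\mathbf x\,\forall\mathbf y\,\neg\psi$ is $\Sigma^P_2$-hard for positive 1-in-3 instances $\psi$, because 1-in-3 constraints existentially define all 3-clauses.

Let $W(c,d,e)$ be the minor of a failure of Per, with $c$ required and choices on $d,e$. The set $\{c\}$ is unfounded at $\{c,d\}$ and not at $\{c,e\}$. For each $x$ in $\mathbf x$, add to $\Pi_\psi$ the programs $W(x,d_x,e_x)$ and $W(\bar x,e_x,d_x)$, and a program for $d_x\ne e_x$.

One choice keeps $\bar x$ out of all unfounded sets, the other keeps $x$ out, and neither restricts the remaining atom. The choices thus fix an assignment to $\mathbf x$. They extend to a stable model exactly when this assignment does not extend to a solution of $\psi$. ∎

**Proof of Theorem 1.** If $\Gamma$ is not checkable, Lemma 1 applies. Let $\Gamma$ be checkable. The unfounded sets of a given model are then the solutions of a tractable Schaefer instance. Stability can be tested in polynomial time, so the problem is in NP. A minimal nonempty unfounded set can also be found, by trying to exclude atoms one at a time.

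*Case (i).* According as unfounded sets are closed under $\cup$, $\cap$ or $\triangle$, close each $Mod(R)$ under $\cap$, $\cup$ or ternary symmetric difference. This relaxes the program to a tractable Schaefer instance. By $\mathrm L_1$ and checkability, $I\setminus K\in U(I)$ for every model $I$ and every solution $K$ of the relaxation. A stable model is therefore the least solution. Compute the set of atoms true in all solutions and test it.

*Case (ii).* Compute the least model, if there is one. By $\mathrm{Per}^\uparrow$ its unfounded sets are unfounded at every model. The program is coherent exactly when this model is stable.

*Cases (iii) and (iv).* Reject if there is no model. Otherwise compute a minimal model $I$ in case (iii), or the greatest model $I$ in case (iv). Accept if $I$ is stable. If not, let $X$ be a minimal nonempty unfounded set at $I$.

Let $K$ be any stable model; in case (iv), $K\subseteq I$. By Per or $\mathrm{Per}^\downarrow$, $X\setminus K\ne\emptyset$. Under A1, $X\cap K$ is unfounded at $K$ and so is empty. Under A2, minimality of $X$ gives $X\setminus K=X$. Under A3, $I\setminus(X\setminus K)$ contradicts minimality of $I$, so no such $K$ exists.

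In all cases, no stable model meets $X$. Add $\leftarrow p$ for all $p\in X$ and repeat. Each round excludes a new atom.

*Hardness.* Let (i)–(iv) fail. By Lemmas 3 and 4, it remains to treat the case in which models are closed under $\cup$, $\mathrm{Per}^\downarrow$ holds, and $E$ is simulated. The aim is a program $Q(a,b)$, possibly with hidden atoms, such that:

- (α) in every model, $\{a\}$ is unfounded if $a$ is true, and $\{b\}$ is unfounded if $b$ is true;
- (β) an assignment to $a,b$ extends to a settled model exactly when $a$ or $b$ is true.

Case (ii) fails, and $p\leftarrow q$ violates $\mathrm{Per}^\uparrow$. So by the hypothesis on $\Gamma$, some rule schema $r\in\Gamma$ violates $\mathrm{Per}^\uparrow$ or closure of models under $\cap$.

Suppose first that $X\subseteq I\subseteq K$ and $X\in U(I)\setminus U(K)$. As $X\notin U(K)$, the model $K$ contains a head atom, and all its head atoms are in $X$. Hence $K\setminus I\in U(K)$. Substitute $a$ for $K\setminus I$ and a required atom $z$ for $X$, obtaining $S(a,z)$. Here $\{z\}$ is unfounded exactly when $a$ is false, and $\{a\}$ is unfounded when $a$ is true. Take $Q=S(a,z)\cup S(b,z)$, with $z$ hidden.

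Suppose next that $I,K$ are models of $r$ and $M=I\cap K$ is not. Then $r$ is not a choice rule, its body holds in $M$, and $M$ misses the head.

- If there are two head atoms $p,q$, then $\{p\}$ is unfounded at $M\cup\{p,q\}$ but not at $M\cup\{p\}$.
- If $p$ is the only head atom, one of the two models, say $I$, omits it and falsifies the body. Then $\{p\}$ is unfounded at $I\cup\{p\}$ but not at $M\cup\{p\}$.

Both contradict $\mathrm{Per}^\downarrow$. So the head is empty, and all subsets of models are unfounded. As $I\cup K$ is a model, the minor with $a$ for $I\setminus K$ and $b$ for $K\setminus I$ serves as $Q$.

Now take a 3-CNF without tautological clauses. For each occurrence $\ell$ of a literal in clause $j$, add $E(a_\ell,c_j)$. For each pair $\ell,\ell'$ of complementary occurrences, add a fresh copy of $Q(a_\ell,a_{\ell'})$.

If all $a_\ell$ of clause $j$ are true, they form an unfounded set together with $c_j$, by (α). So in a stable model the false atoms $a_\ell$ select a literal in every clause, and the selection is consistent by (β).

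Conversely, given a consistent selection, make exactly the selected $a_\ell$ false and extend each copy of $Q$ to a settled model. By the definition of $E$, an unfounded set omits every $c_j$, and therefore every $a_\ell$. It is then empty. ∎

**Proof of Theorem 2.** Membership is immediate. Since $\Gamma$ is not checkable, some schema violates Un, and its head is nonempty.

Suppose it has two head atoms $p,q$, and let $M$ be a model of its body. The models $M\cup\{p\}$, $M\cup\{q\}$ and $M\cup\{p,q\}$ violate $\mathrm L_1$, closure under $\cap$, and $\mathrm{Per}^\downarrow$.

Otherwise it has a single head atom $p$, possibly as a choice. Let $X,Y\in U(I)$ and $X\cup Y\notin U(I)$, with $p\in X$ without loss of generality. The body survives $X\cup Y$ but not $X$. Only an F-aggregate can behave in this way. Varying its atoms alone gives sets $M_1\subset M_2\subset M_3$ of body atoms on which the body is true, false and true. So $\{p\}$ is unfounded at $M_2\cup\{p\}$, but at neither $M_1\cup\{p\}$ nor $M_3\cup\{p\}$. Both $\mathrm{Per}^\downarrow$ and $\mathrm{Per}^\uparrow$ fail. The models $M_1\cup\{p\}$ and $M_2$ violate $\mathrm L_1$.

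In either case $\Delta$ is closed under no Schaefer operation by Lemma 3, and Lemma 4 applies. ∎

**Proof of Lemma 5.** (a) Take a model of $R$. Substitute $t$ for its atoms and $p$ for all others. The result is $\leftarrow p$.

(b) Take a descent $I_0\supsetneq\dots\supsetneq I_k$ ending in a non-model. Restrict $R$ to this chain, hide its atoms, and add $y\leftarrow p$ for each of them. If $p$ is false, every model $I_j$ has the hidden unfounded set $I_j\setminus I_{j+1}$. If $p$ is true, the only model is $I_0\cup\{p\}$, and its unfounded sets are $\emptyset$ and $\{p\}$.

(c) If (a) applies, the minor of a failure of Pos is $\leftarrow{\sim}p$. Otherwise (b) applies, and $\leftarrow p$ remains to be simulated. The failure of Des gives a descent $\mathcal C=\{I_0,\dots,I_k\}$ with $k\ge1$, and a model $K\subsetneq I_{k-1}$ outside $\mathcal C$, such that one of the following holds:

- $K\subseteq I_k$ and $I_k$ is not a model;
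- $K\setminus I_k\notin U(K)$, and so $K\not\subseteq I_k$.

Hide the atoms of $R$ and require those of $K$. Restrict $R$ to $\mathcal C\cup\{K,K\cap I_k\}$, which is closed under $\cap$. Also add the Horn rules for $\mathcal C$, with $p$ inserted in each body.

The hidden part of a model is $K$ or some $I_j$ with $j<k$. The latter is never settled, because of $I_j\setminus I_{j+1}$. The former is possible exactly when $p$ is false. Its only candidate for a nonempty unfounded set is $K\setminus I_k$, which is empty or not unfounded. So there is one settled model, and $p$ is false in it. ∎

**Proof of Lemma 6.** Let $I,K_1,\dots,K_m$ witness the failure of $\mathrm L_m$ in $R$. Then $Mod(R)$ is not closed under $\cap$, since otherwise $\mathrm L_1$ would imply $\mathrm L_m$.

Let $\varphi$ be a 3-CNF. For each set $D$ of at most $3m$ variables, let $W_D$ be the set of assignments to $D$ that satisfy all clauses within $D$. Introduce an atom $x_{D,S}$ for each $S\subseteq W_D$, and add:

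- the fact $x_{D,W_D}$ and the constraint $\leftarrow x_{D,\emptyset}$;
- $x_{D,S'}\leftarrow x_{D,S}$ for $S\subseteq S'$, and $x_{D,S\cap S'}\leftarrow x_{D,S},x_{D,S'}$ for all $S,S'$;
- $x_{D,S}\leftarrow x_{D',S'}$ and its converse, for $D\subseteq D'$ and $S'=\{w\in W_{D'}\mid w|_D\in S\}$.

The sets satisfying these rules are exactly the sets $J_\lambda=\{x_{D,S}\mid\lambda(D)\subseteq S\}$, where $\lambda$ assigns to each $D$ a nonempty *list* $\lambda(D)\subseteq W_D$ and $\lambda(D')|_D=\lambda(D)$ for $D\subseteq D'$.

For each $D$ and each map $g:W_D\to Mod(R)$, add the instance of $R$ that replaces each atom $q$ by $x_{D,\{w\mid q\in g(w)\}}$. In this instance the preimage of $J_\lambda$ is

$$\bigcap_{w\in\lambda(D)}g(w).$$

The program has polynomial size, since $R$ and $m$ are fixed.

If a list has two or more elements, some $g$ maps it onto two models whose intersection is not a model. So all lists of a model are singletons, and they are the restrictions of one solution $\alpha$ of $\varphi$. Conversely, each solution $\alpha$ gives a model $J_\alpha$. Distinct solutions give incomparable models, while by $\mathrm L_1$ a stable model is contained in all models. So coherence implies that $\varphi$ has exactly one solution.

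Now let $\alpha$ be the only solution, and suppose that $X\ne\emptyset$ is unfounded at $J_\alpha$. Then $J_\alpha\setminus X=J_\lambda$, where $\alpha|_D\in\lambda(D)$ for all $D$. Every list has at most $m$ elements. Otherwise some $g$ would send $\alpha|_D$ to $I$ and the rest of the list onto $\{K_1,\dots,K_m\}$, and the preimage of $X$ would not be unfounded.

As $X\ne\emptyset$, some single variable has a list of size two. Start with this variable as $D$. As long as adding at most three variables enlarges the list, do so. This happens at most $m-2$ times, so all sets considered have at most $3m$ variables.

At the end, each $w\in\lambda(D)$ has exactly one extension in $\lambda(D')$, for every $D'\supseteq D$ with at most three new variables. The extensions by one variable define a total assignment. By uniqueness it agrees with the extension to the variables of any clause, so it satisfies $\varphi$. Two elements of $\lambda(D)$ thus give two solutions, a contradiction. Hence $J_\alpha$ is stable. ∎

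**Proof of Theorem 3.** In lines 2–6, Lemma 5 provides one of the two unit constraints. P-hardness then follows from that of definite Horn entailment.

*Line 1.* A maximal descent of the program ends in a stable model.

*Line 2.* By Pos every minimal model is stable, so coherence is satisfiability. Since Pos holds and Tot fails, some $At(R)$ is not a model, and $\leftarrow p$ is available. Among the Schaefer operations, only $\cap$ preserves the models of $p\leftarrow q,r$. So the problem is Horn satisfiability if models are closed under $\cap$, and NP-complete otherwise.

*Line 3.* Let $K$ be stable. By Des and induction along a descent, every reachable set of the program contains $K$ and is a model. Conversely, if a maximal descent ends in a model, that model is stable. So incoherence is certified by a descent to a non-model, which gives membership in co-NP. Moreover, any one maximal descent decides the problem. It is computable in polynomial time if unfounded sets at reachable models are closed under $\cup$.

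Otherwise, take a descent $I_0\supsetneq\dots\supsetneq I_k=I$ of some $R$ to a model where this closure fails. Des makes every $At(R)$ a model, so Lemma 5(b) applies. Restrict $R$ to the chain together with all subsets of $I$, require the atoms of $I$, and hide the others. The only settled model is $I$, and $R^I$ is simulated. Horn rules on required atoms supply the failures of $\cap$ and $\triangle$, so Lemma 1 gives co-NP-hardness.

In the remaining lines all unit constructs are available by Lemma 5(c). Lemmas 1–4 are applied to $\Gamma\cup\{p\leftarrow q,r\}$, which is checkable exactly when Un holds.

*Line 4.* Close each $Mod(R)$ under $\cap$. By $\mathrm L_\infty$, a stable model must be the least solution of the resulting Horn formula. Testing this candidate is in co-NP, and in P under Un. If Un fails, Lemma 1 gives hardness.

*Line 5.* Hardness is Lemma 6. By $\mathrm L_1$, the only candidate is the set $I$ of atoms true in all models. Binary search with an NP oracle finds the number $N$ of atoms that are false in some model. One more query guesses $N$ such atoms together with witnessing models, which determines $I$, and asks whether $I$ is a non-model or has a nonempty unfounded set. The program is coherent exactly when the answer is no.

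*Line 6.* The problem is in $\Sigma^P_2$, and in NP under Un. The rule $p\leftarrow q,r$ violates $\mathrm{Per}^\uparrow$, and its models are not closed under $\cup$. Lemmas 3 and 4 give both lower bounds. ∎

**Proof of Corollary 1.** An atom $p$ is a brave consequence exactly when adding $\leftarrow{\sim}p$ gives a coherent program. It is a cautious consequence exactly when adding $\leftarrow p$ gives an incoherent one. Conversely, let $q$ be fresh. Constraints $\leftarrow{\sim}p_1,\dots,\leftarrow{\sim}p_n$ are replaced by $q\leftarrow p_1,\dots,p_n$ and the brave query $q$. Constraints $\leftarrow p_i$ are replaced by the rules $q\leftarrow p_i$ and the cautious query $q$. ∎

## Appendix B Proofs of Section 4

**Proof of Theorem 4.** Each of lines 1–5 implies a property that normal programs lack.

- In lines 1 and 3, a program is coherent exactly when all its reachable sets are models. Adding a fact preserves this. However, $\{w\leftarrow q,v;\ v\leftarrow{\sim}w\}$ becomes incoherent when $q$ is added.
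- In line 2, incoherence is unsatisfiability, which adding a fact preserves. However, $\{w\leftarrow{\sim}w\}$ becomes coherent when $w$ is added.
- In lines 4 and 5, there is at most one stable model. However, $\{p\leftarrow{\sim}q;\ q\leftarrow{\sim}p\}$ has two.

So negation is not simulated in these lines.

Let $\Gamma$ be in line 6. The unit constructs and choice are available by Lemmas 5 and 2. Condition Un passes to programs and is preserved by deleting hidden atoms. So if $\Gamma$ satisfies Un, every simulated construct does. It remains to simulate a given $R$, assumed to satisfy Un if $\Gamma$ does. This includes $p\leftarrow{\sim}q$.

First simulate $R^I$ for each model $I$, with all atoms of $I$ required. If $\Gamma$ satisfies Un, restrict to the $\cap$-closed family $\{I\setminus X\mid X\in U_R(I)\}$. Otherwise $Add$ is available by Lemma 1. Take a required hidden atom $u_X$ for each nonempty $X\in U_R(I)$. Chains of $Add$, with hidden partial sums and with $t$ as zero, impose

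$$\sum_X u_X\le1,\qquad p=\sum_{X\ni p}u_X\quad(p\in I)$$

on the indicator vector of an unfounded set. The solutions project exactly onto $U_R(I)$, and only the zero solution projects to $\emptyset$.

Next take a hidden choice atom $s_I$ for each model $I$, an atom $f$ with $\leftarrow f$, and a required hidden atom $z$. Add

$$z\leftarrow s_I,\qquad f\leftarrow s_I,s_K\quad(K\ne I),\qquad f\leftarrow s_I,p\quad(p\in At(R)\setminus I).$$

Put a copy of $R^I$ on hidden atoms $p_I$, for $p\in I$, and add

$$p_I\leftarrow p,\qquad p\leftarrow p_I,s_I,\qquad p_I\leftarrow s_K\quad(K\ne I).$$

In a settled model exactly one $s_I$ is true, and the visible atoms form $I$. Each $I\in Mod(R)$ has exactly one extension of this kind. Its unfounded sets omit $z$, $s_I$ and all $p_K$ with $K\ne I$, and they contain $p$ exactly when they contain $p_I$. The extension is therefore settled, and its unfounded sets project onto $U_R(I)$. ∎
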